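# Deviation-Proof Medium Access Control with a Random Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Review strategies protect slotted random access against selfish nodes, but they are calibrated to a known number of nodes. We ask how much throughput survives when only the distribution of that number is known. We consider anonymous saturated nodes, symmetric protocols and long-run average payoffs. The number of nodes is a sum of independent Bernoulli and Poisson variables, with mean at least one. For acknowledgement (ACK) feedback, we determine up to an absolute constant factor the largest expected throughput of a Bayesian $\epsilon$-Nash equilibrium in the limit $\epsilon\to0$. It is exponentially small in the variance of the number of nodes. For a Poisson population with mean $\lambda$, it is of order $\lambda^{-1/2}(2/e)^{\lambda/2}$. A trusted mediator that cannot verify identities does no better in order, and our protocol needs none. With a public idle/busy signal the order is the same, and an exact equilibrium attains it. With ternary feedback the whole channel can be used.

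## I. Introduction

Nodes that share a wireless channel can raise their own throughput by transmitting more often than the medium access control (MAC) protocol allows. Phan, Park and van der Schaar [1] deter this with review strategies. A node compares its ACK ratio, or the ratio of idle slots, with the value expected among $N$ compliant nodes, and it jams the channel if the ratio is too low.

Both tests need $N$, because a low ratio may indicate either a greedy neighbor or an additional one. In practice a designer is more likely to know how often stations are active. When the resulting distribution of $N$ is concentrated, one might expect to lose little. This paper determines how much is lost over all symmetric protocols. The answer depends on the absolute variance of $N$, however small its relative fluctuations are.

Related work on MAC protocols and statistical punishment mostly fixes the population. In [2], nodes that know $N$ use memory to reach a time division schedule. Equilibria of contention resolution with ACK feedback are studied in [3]. In [4], strategies that test and then punish are analyzed for general games with a given set of players.

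With an unknown population, one participant can pose as several, which is the Sybil attack [5]. The work closest to ours is that of Mazorra and Della Penna [6], [7], where a trusted mediator divides a reward among self-reported identities. They show that without a prior the mediator can distribute at best a fraction $n/2^{n-1}$ among $n$ agents. They also observe that a prior can help, and they formulate the mediator's problem for a known prior. Our upper bound starts from their duplication argument. Bayesian Sybil-proofness with payments is considered in [8].

In [9], rational agents in a message-passing network know an interval containing its size, and a cheater commits to its duplicates at the start. Radio resource tests [10], [11] expose false identities by requesting something that one radio cannot do. We know of no earlier evaluation of the optimal order for the priors considered here, with or without a mediator.

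A collision channel poses a difficulty that a mediator does not face. A prior helps only if nodes make their claims before learning $N$. On a channel, claims are made over time, and a node can probe before deciding how many to make. Our contributions are the following.

- We prove an explicit upper bound on equilibrium throughput for populations of independently active stations, under ACK feedback with or without carrier sensing.
- For every $\epsilon>0$, we match the bound up to an absolute constant by an $\epsilon$-Nash equilibrium that uses only ACK signals. Deviations may be arbitrary, whereas the ACK results of [1] restrict them to constant transmission probabilities.
- We obtain the same order with an exact equilibrium under carrier sensing. For comparison, a simple resource test gives full throughput under ternary feedback.

Section II sets up the model, and Section III proves the upper bound. Sections IV and V construct protocols for private and public signals. Section VI concludes, and two technical proofs appear in the appendices.

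## II. Repeated Game Framework with a Random Number of Nodes

### A. Stage Game and Signals

In each slot, every node transmits or waits. A node earns 1 if it is the only transmitter and 0 otherwise. We consider three error-free signal structures.

- *ACK feedback:* a node learns only whether it has just transmitted successfully.
- *Carrier sensing:* all nodes also learn whether the slot was idle.
- *Ternary feedback:* all nodes also learn whether the slot was idle, a success or a collision.

### B. Repeated Game

The number of nodes $N$ is drawn once from a prior $\pi$ with mean $\lambda\in(0,\infty)$. Nodes start together. They have no labels and no initial information beyond $\pi$ and their own presence. As in [12], a node therefore assigns probability
$$w_k=(k+1)\pi(k+1)/\lambda$$
to facing $k$ other nodes.

A strategy may depend on $\pi$, on past signals, and on the node's own past actions and private random choices. (The protocols of [1] use past signals only.) A *protocol* is a strategy $\sigma$ prescribed to every node, and a node that follows it is *honest*.

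Let $U_n(\sigma';\sigma)$ be the lower limit of the expected average payoff of a node that uses $\sigma'$ against $n-1$ honest nodes. Define
$$U(\sigma';\sigma)=\sum_{k\ge0}w_kU_{k+1}(\sigma';\sigma),\qquad V(\sigma)=\sum_{n\ge1}\pi(n)\,nU_n(\sigma;\sigma)=\lambda U(\sigma;\sigma).$$
We call $V(\sigma)$ the *throughput*.

**Definition 1.** A protocol $\sigma$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $U(\sigma';\sigma)\le U(\sigma;\sigma)+\epsilon$ for every strategy $\sigma'$. It is an *exact NE* if this holds with $\epsilon=0$.

### C. Independent Activity and Main Results

**Definition 2.** A prior has *independent activity* if $N$ is the sum of independent Bernoulli variables with means $q_1,\dots,q_M$ and an independent Poisson variable with mean $\nu$. We allow $M=0$ or $\nu=0$.

For such a prior, let $v$ be the variance of $N$, and put
$$\theta=\frac{e^{-\Lambda}}{\sqrt{1+v}},\qquad \Lambda=\frac{1-\ln2}{2}\,\nu+\sum_{i=1}^Mf(q_i),\qquad f(q)=-\ln\Big(1-\frac q2\Big)-\frac{q\ln2}{2-q}.$$

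The value $f(q)$ is the relative entropy of Bernoulli$(q/(2-q))$ with respect to Bernoulli$(q)$. Thus $f(q)/(q(1-q))$ is positive on $(0,1)$, and its limits at the endpoints are $(1-\ln2)/2$ and $2\ln2-1$. It follows that $\Lambda$ lies between two positive absolute multiples of $v$.

**Table I. Main results for independent activity with $\lambda\ge1$. The constant $c>0$ is absolute.**

| Result | Signals | Equilibrium | Throughput |
|---|---|---|---|
| Theorem 1 | ACK or carrier sensing | every $\epsilon$-NE | at most $34\theta+2v\lambda\epsilon$ |
| Theorem 3 | ACK | some $\epsilon$-NE, for each $\epsilon>0$ | at least $c\theta$ |
| Theorem 4 | carrier sensing | some exact NE | at least $c\theta$ |
| Proposition 2 | ternary | some exact NE | $1-\pi(0)$ |

We use three known facts about a distribution $p$ of the type in Definition 2, with mean $\bar n$ and variance $\bar v$.

- **(F1)** The support is an interval, and $np(n)/p(n-1)$ is non-increasing on it, with the value $+\infty$ when $p(n-1)=0$. This follows from Newton's inequalities; see [13].
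- **(F2)** If $\bar n\le n-1$, then $p(n)\le p(n-1)$. If $\bar n\ge n$, then $p(n)\ge p(n-1)$. This is Darroch's rule for the mode [13], [14].
- **(F3)** We have $(1+12\bar v)^{-1/2}\le\max_np(n)\le2(1+4\bar v)^{-1/2}$. This holds for every log-concave distribution on the integers [15].

The first two facts are usually stated for $\nu=0$. They extend to $\nu>0$ by approximating the Poisson term with binomials of the same mean.

Define the tilted prior $\tilde\pi(n)=2^{-n}\pi(n)/E[2^{-N}]$. It has independent activity, with parameters $\tilde q_i=q_i/(2-q_i)$ and $\nu/2$. Its mean $\mu$ and variance $\tilde v$ satisfy $\tilde v\le\mu$ and $v/2\le\tilde v\le2v$. Since $e^{-\Lambda}=2^\mu E[2^{-N}]$, we obtain from (F3)
$$\pi(n)=e^{-\Lambda}2^{n-\mu}\tilde\pi(n),\qquad \frac\theta5\le e^{-\Lambda}\max_n\tilde\pi(n)\le2\theta.\tag{1}$$

## III. An Upper Bound for Deviation-Proof Protocols

Fix a protocol $\sigma$ and write $x_n=nU_n(\sigma;\sigma)\in[0,1]$.

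**Proposition 1.** *For any prior, under ACK feedback or carrier sensing, every $\epsilon$-NE satisfies*
$$\sum_{n\ge1}x_nh(n)\ge-\lambda\epsilon,\qquad h(n)=\pi(n)-2\Big(1-\frac1n\Big)\pi(n-1).\tag{2}$$

*Proof.* Let a node run two copies of $\sigma$ with independent randomness, and let it transmit whenever at least one copy does. It passes an ACK to a copy if it received one and the other copy waited. It passes the idle signal, if available, to both copies.

The copies and the $n-1$ honest nodes then evolve exactly as $n+1$ honest nodes would. Every success of a copy is a success of the deviating node, which therefore earns at least $2x_{n+1}/(n+1)$. Hence
$$\sum_{n\ge1}n\pi(n)\frac{2x_{n+1}}{n+1}\le\sum_{n\ge1}\pi(n)x_n+\lambda\epsilon,$$
which is (2). ∎

**Theorem 1.** *For a prior with independent activity, under ACK feedback or carrier sensing, every $\epsilon$-NE satisfies $V(\sigma)\le34\theta+2v\lambda\epsilon$.*

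*Proof.* If $v=0$, then $\theta=1$ and there is nothing to prove. Let $v>0$, fix $n\ge1$, and put $s=1+(n-1-\mu)/\tilde v$. We claim that
$$2\pi(n-1)\ge s\,\pi(n).\tag{3}$$
This is trivial for $s\le0$. For $s>0$, the distribution proportional to $s^k\tilde\pi(k)$ has independent activity and mean
$$\frac{\nu s}2+\sum_i\frac{\tilde q_is}{1-\tilde q_i+\tilde q_is}.$$
This expression is concave in $s$, with value $\mu$ and slope $\tilde v$ at $s=1$. It is therefore at most $\mu+\tilde v(s-1)=n-1$. By (F2), $s\tilde\pi(n)\le\tilde\pi(n-1)$, which is (3).

From (3) and $\tilde v\le\mu$,
$$\tilde v\,h(n)\le\pi(n)\Big[\frac{\tilde v}n+\Big(1-\frac1n\Big)(\mu+1-n)\Big]\le\pi(n)(\mu+2-n).$$
Combining this with (2) and then (1), we get
$$V(\sigma)-\tilde v\lambda\epsilon\le\sum_{n\ge1}x_n\big(\pi(n)+\tilde vh(n)\big)\le2\theta\sum_{n\in\mathbb Z}2^{n-\mu}(\mu+3-n)^+.$$
Let $y\in(0,1]$ be the smallest positive value of $\mu+3-n$. The last sum equals $16(1+y)2^{-y}$, which is at most $32/(e\ln2)<17$. Finally, $\tilde v\le2v$. ∎

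The proof uses only (2). It therefore also covers a mediator who gives $x_n/n$ to each of $n$ sealed claims and must discourage double claims.

## IV. Deviation-Proof Protocols When Signals Are Private

### A. Motivation

Suppose that the channel is shared when there are at most $d+1$ claims and jammed otherwise, as in Nash's demand game [16]. A second claim doubles a node's share. It is unprofitable if it at least halves the probability that the quota is met. This suggests placing the quota where the prior still doubles from one size to the next.

**Definition 3.** An integer $d\ge1$ is *admissible* if $w_d>0$ and $w_k\ge2(1+28/d)\,w_{k-1}$ for $2\le k\le d$.

Three problems arise without a mediator.

1. *Claims must be sealed.* The first node to receive an ACK becomes the *leader* and transmits throughout the registration. It detects each later claim as a collision, while every other node sees only failures. Jamming by a receiver has been used for secrecy in [17].
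2. *The leader learns $N$ and could fill the quota with false claims.* We let its share grow with the unused quota, so that false claims cost it more than they bring.
3. *Nodes now prefer to lead and will race to transmit first.* We let early claims reduce all shares, so that all registration times become equally attractive. This is rent equalization, as in preemption games [18]. Here the reduction must also deter a node that probes, withdraws and returns later with several claims.

### B. Description of the Protocol

Fix an admissible $d$, an integer $K>d+1$, and factors $\phi_2,\dots,\phi_K\in(0,1]$ to be chosen below. Each node draws a *name* uniformly from $\{1,\dots,K\}$. A single review phase, consisting of Steps 1–3, is followed by a reciprocation phase that lasts forever. In Steps 1–3, a node waits unless told to transmit.

**Step 1 (registration).** There are $K$ slots, and a node named $a$ transmits in slot $a$. If it receives no ACK, it is a *follower*. Otherwise it is a *leader* and transmits in all remaining registration slots. A leader's *record* consists of $a$ and the later slots in which it receives no ACK.

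**Step 2 (census).** Each pair of distinct possible names has one slot, in which nodes with these names transmit. The *roster* $R$ of a node named $a$ consists of $a$ and all $a'$ for which its transmission in slot $\{a,a'\}$ fails.

**Step 3 (comparison).** Each ordered triple $(a,a',t)$ of possible names with $a\ne a'$ has one slot. A node named $a$ transmits if $t$ is in its roster. A node named $a'$ transmits if $t$ is not in its roster. As with integrity codes [19], this step relies on the impossibility of erasing a transmission.

**Test.** A node passes if all of the following hold:

- Each of its transmissions in Step 3 succeeds.
- Its roster has at most $d+1$ names.
- If it is a leader, its roster equals its record.
- If it is a follower, its name is not the smallest in its roster.

**Reciprocation.** A node that fails transmits forever. A node that passes computes a schedule from its roster $R$. Call a fraction $1/(2d+2)$ of the slots a *unit*, and put
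$$\Phi(R)=\prod_{t\in R,\ t\ne\min R}\phi_t.$$
If $|R|=k+1$, the smallest name is assigned $2(d+1-k)\Phi(R)$ units, and each other name is assigned $\Phi(R)$ units. The total is at most $2d+2$ units. A fixed rule turns these shares into disjoint sets of slots with the stated densities. The node waits in the slots assigned to other names and transmits in all remaining slots, including unassigned ones.

**Lemma 1.** *Let one node behave arbitrarily, and let $H\ne\emptyset$ be the set of honest names. If an honest node fails, the deviating node has no success during reciprocation. If all honest nodes pass, their names are distinct and they have a common roster $R\supseteq H$. The deviating node can then succeed during reciprocation only in slots assigned to $R\setminus H$.*

*Proof.* A failing node jams every slot. Two honest nodes with the same name collide in all their census slots, so their rosters are too large and they fail. Honest nodes with different names collide in their common census slot, so every honest roster contains $H$.

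Suppose that $t$ belongs to the roster of an honest node $a$ but not to that of an honest node $a'$. Then both transmit in slot $(a,a',t)$, and both fail. Finally, under a common roster, some honest node transmits in every slot not assigned to $R\setminus H$. ∎

If all nodes are honest, have distinct names and number at most $d+1$, they all pass. The node with the smallest name is the leader. A node that is alone earns 1.

### C. Choice of the Factors

Define the polynomials
$$A(z)=2\sum_{k=1}^d(d+1-k)w_kz^k,\qquad G_j(z)=\sum_{k=1}^{d+1-j}w_kz^k\quad(j\ge1),\qquad G=G_1,$$
where empty sums are zero. The polynomial $A$ will describe the payoff of a leader, and $G_j$ that of a follower with $j$ claims.

Put $z_0=d/(d+28)$ and $\alpha=w_dz_0^d$. By admissibility,
$$w_kz^k\ge2w_{k-1}z^{k-1}\qquad(2\le k\le d,\ z\ge z_0).\tag{4}$$
Using $\sum_{i\ge0}(i+1)2^{-i}=4$ and $z_0^d>e^{-28}$, we obtain
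$$2\alpha\le A(z_0)\le8\alpha,\qquad z_0G'(z_0)\ge d\alpha,\qquad \frac{\lambda\alpha}{d+1}>e^{-28}\pi(d+1).\tag{5}$$
Define $m>z_0$ by $A(m)=2A(z_0)$.

**Lemma 2.** *There is a continuous non-decreasing probability density $\ell\ge1$ on $[0,m)$ such that, for all $0\le x<x'\le m$ and $j\ge1$,*
$$\int_x^m\ell\,G'=\ell(x)\big(A(m)-A(x)\big),\tag{6}$$
$$j\int_x^{x'}\ell\,G_j'\le\ell(x)\big(A(x')-A(x)\big).\tag{7}$$

*Proof.* See Appendix A. ∎

Identity (6) equalizes the registration times. Inequality (7) says that pausing and then making $j$ claims is no better than transmitting throughout the pause.

Let $\phi=1/\ell$. Choose $m=c_0>c_1>\dots>c_K=0$ so that each cell $C_t=[c_t,c_{t-1})$ has probability $1/K$ under $\ell$. Set $\phi_t=\phi(c_{t-1})$ for $t\ge2$, so that $\phi_t\le\phi(y)$ for $y\in C_t$. Denote the resulting protocol by $\sigma_K$.

### D. Analysis of the Protocol

**Theorem 2.** *Let $\pi$ be any prior and let $d$ be admissible. Under ACK feedback, for every $\epsilon>0$ and all sufficiently large $K$, the protocol $\sigma_K$ is an $\epsilon$-NE with $V(\sigma_K)\ge e^{-28}\pi(d+1)$.*

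*Proof.* Generate each honest name by drawing a *priority* with density $\ell$ and taking the index of its cell. Higher priorities register earlier. Among $k\ge1$ honest nodes, let $Y$ be the highest priority and $\Psi$ the product of $\phi$ over the other $k-1$ priorities. Since $\int_0^y\ell\phi=y$, every measurable $g\ge0$ satisfies
$$E[g(Y)\Psi]=\int_0^mg(y)\,\ell(y)\,ky^{k-1}\,dy.\tag{8}$$
Put $U^*=w_0+A(m)/(2d+2)$.

*Honest play.* Cells have length at most $1/K$. Hence, as $K\to\infty$, the names are almost surely eventually distinct, and their factors converge to the values of $\phi$ at the priorities.

Consider a node with priority $x$ that faces $k$ others, where $1\le k\le d$. In the limit, the event that it leads contributes $2(d+1-k)x^k$ units to its expected payoff. By (8), the event that it follows contributes $\phi(x)\int_x^m\ell(y)ky^{k-1}dy$ units. Summing with weights $w_k$ and using (6) gives
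$$A(x)+\phi(x)\int_x^m\ell\,G'=A(m).$$
The node earns 1 when $k=0$ and nothing when $k>d$. By bounded convergence,
$$U(\sigma_K;\sigma_K)\to U^*.\tag{9}$$

*Deviations.* We bound the expectation of the upper limit of the deviating node's average payoff. By Fatou's lemma, this bounds $U$. Conditioning on its private randomness, we may assume that its strategy is deterministic.

The case $k=0$ contributes at most $w_0$. By Lemma 1, the payoff is zero if $k>d$, if two honest names coincide, or if an honest node fails. Consider the remaining outcomes.

Let $P$ be the set of registration slots in which the strategy transmits when the node is alone. For $t\in P$, consider the history in which its transmissions before $t$ succeed and those from $t$ onward fail. Let $Z_t$ be the set of registration slots from $t$ onward in which it transmits along this history. These sets are deterministic, and $t\in Z_t$.

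Let $a=\min H$. No honest node transmits before slot $a$, so the deviating node transmits in that slot exactly when $a\in P$.

*Case 1: $a\in P$.* The honest node named $a$ is a follower. Since it passes, $\min R<a$. Suppose that $R\setminus H$ contains $r$ names besides $\min R$. By Lemma 1, the payoff in units is at most
$$\big[2(d+1-k-r)+r\big]\Phi(R)\le2(d+1-k)\,\phi(Y)\Psi.$$
By (8), after summing over $k$, the event $Y\in C_a$ contributes at most $\int_{C_a}A'$ units.

*Case 2: $a\notin P$.* The honest node named $a$ becomes a leader. The deviating node observes nothing while it waits. Its next transmission is therefore in the first slot $t\in P$ after $a$. If there is no such slot, then $R=H$ and the payoff is zero.

Otherwise all its registration attempts from $t$ onward fail. The leader's record is $H\cup Z_t$, and this must equal $R$. In particular, $j=|Z_t|$ is at most $d$.

We set aside the outcomes in which $Z_t$ meets $H$. In such an outcome, one honest name lies in a set of size at most $d$ determined by another honest name. There are fewer than $d^2$ ordered pairs of honest nodes. All these outcomes together therefore have probability at most $d^3/K$.

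In the other outcomes, $k+j\le d+1$ and the payoff is at most $j\phi_t\Psi$ units. The names $a$ that lead to a given $t$ form a maximal run of slots outside $P$. Their cells make up an interval $[x,x')$ with $x=c_{t-1}$, so that $\phi_t=\phi(x)$. By (8) and (7), the event $Y\in[x,x')$ contributes at most
$$j\,\phi(x)\int_x^{x'}\ell\,G_j'\le\int_x^{x'}A'$$
units.

The cells of Case 1 and the intervals of Case 2 are disjoint. Their contributions add up to at most $\int_0^mA'=A(m)$ units. Thus every strategy $\sigma'$ satisfies
$$U(\sigma';\sigma_K)\le U^*+d^3/K.$$
Together with (9), this proves the equilibrium claim. Finally, (5) gives
$$V(\sigma_K)\to\lambda U^*\ge\frac{2\lambda\alpha}{d+1}>e^{-28}\pi(d+1).\qquad∎$$

It remains to find an admissible quota that carries enough probability.

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. For every prior with independent activity and $\lambda\ge1$, there is an integer $b\ge1$ such that $\pi(b)\ge c_1\theta$ and either $b=1$ or $b-1$ is admissible.*

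*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $c=e^{-28}c_1$. Under ACK feedback, every prior with independent activity and $\lambda\ge1$ satisfies*
$$c\,\theta\le\lim_{\epsilon\downarrow0}\ \sup\{V(\sigma):\sigma\text{ is an }\epsilon\text{-NE}\}\le34\,\theta.$$

*Proof.* The upper bound is Theorem 1. Take $b$ from Lemma 3. If $b\ge2$, apply Theorem 2 with $d=b-1$. If $b=1$, always transmitting is an exact NE with throughput $\pi(1)$. ∎

### E. Numerical Results

For a Poisson population, $\theta=(2/e)^{\lambda/2}/\sqrt{1+\lambda}$. Obedient nodes that transmit with probability $1/\lambda$ obtain throughput $1/e$. The prior-free rule of [6] yields $E[N2^{1-N}]=\lambda e^{-\lambda/2}$. Knowledge of the prior thus lowers the decay exponent from $1/2$ to $(1-\ln2)/2\approx0.153$, and no further.

**Table II. Upper bounds for exact equilibria under ACK feedback or carrier sensing.**

| Prior | Mean | Variance | $34\theta$, rounded up |
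|---|---|---|---|
| Binomial$(100,0.5)$ | 50 | 25 | $2.4\times10^{-2}$ |
| Poisson$(50)$ | 50 | 50 | $2.3\times10^{-3}$ |
| Poisson$(100)$ | 100 | 100 | $7.4\times10^{-7}$ |
| Binomial$(1000,0.98)$ | 980 | 19.6 | $4.7\times10^{-3}$ |

In the last row, the standard deviation of $N$ is less than half a percent of its mean. Even so, every symmetric equilibrium wastes more than 99.5% of the slots in expectation.

## V. Deviation-Proof Protocols When Signals Are Public

### A. Carrier Sensing

Carrier sensing lets a waiting node notice that a leader has appeared, so the proof of Theorem 2 does not apply. On the other hand, it allows the election to be confined to one slot.

We add a slot 0, in which each node transmits with probability $1-z$. If that slot is idle, all nodes transmit forever. A node that transmits in it without receiving an ACK does the same. A node that receives an ACK becomes the leader, takes the name 0, and transmits and records in slots $1,\dots,K$. Every other node becomes a follower, draws a uniform name from $\{1,\dots,K\}$, and transmits in the slot of that name.

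The rest of the protocol is unchanged, with possible names $0,\dots,K$ and all factors equal to 1. Lemma 1 continues to hold.

**Theorem 4.** *Let $\pi$ be any prior and let $d$ be admissible. Under carrier sensing, there are $K$ and $z$ for which this protocol is an exact NE with throughput at least $e^{-28}\pi(d+1)$. For independent activity with $\lambda\ge1$, the supremum of the throughput over exact NE consequently lies between $c\theta$ and $34\theta$.*

*Proof.* A node that is alone earns 1 under the protocol after either action in slot 0. We omit this term and count in units. Let $\delta_k$ be the probability that $k$ uniform names are distinct.

A node that transmits in slot 0 can earn something only if all others wait. As in Case 1 above, its payoff is at most
$$L(z)=2\sum_{k=1}^d(d+1-k)\delta_kw_kz^k,$$
and continuing with the protocol attains this value.

A node that waits in slot 0 can earn something only if exactly one other node transmits. On that event, it observes a busy channel and no ACK through slot $K$. A deterministic strategy therefore registers a fixed set of $j$ names. By Lemma 1, its payoff is zero if $j=0$ or $j>d$. For $j=1$, its payoff is at most
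$$F(z)=(1-z)\sum_{k=1}^dk\,\delta_kw_kz^{k-1},$$
and continuing with the protocol attains this value.

For $2\le j\le d$, the payoff is at most $(1-z)\big(jG_j'(z)+O(1/K)\big)$. The error term accounts for overlap with honest names and is uniform in $z$. By (4), for $z\in[z_0,1]$,
$$jG_j'(z)\le j2^{1-j}\sum_{k=j}^d(k-j+1)w_kz^{k-1}\le G'(z)-w_dz_0^{d-1}.$$
Since $\delta_k\to1$, these deviations earn at most $F(z)$ throughout $[z_0,1]$ once $K$ is large.

We have $L(1)>0=F(1)$. Since $1-z_0=28z_0/d$, the bounds (5) give
$$(1-z_0)G'(z_0)\ge28\alpha>A(z_0).$$
Hence $F(z_0)>L(z_0)$ for large $K$, and $L(z)=F(z)$ for some $z\in(z_0,1)$. At this $z$, the protocol is an exact NE. Its throughput is at least $\delta_d\lambda\alpha/(d+1)$, which exceeds $e^{-28}\pi(d+1)$ for large $K$. The last assertion follows as in Theorem 3. ∎

### B. Ternary Feedback

One radio cannot produce a collision. Under ternary feedback, this gives a resource test in the spirit of [10], [11], which we record for comparison.

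**Proposition 2.** *Under ternary feedback, every prior admits an exact NE with throughput $1-\pi(0)$.*

*Proof.* Epoch $i=1,2,\dots$ has three parts.

1. In one slot, unnamed nodes transmit with probability $1/2$ and named nodes wait. A success adds a new name, owned by the sender, to a public list.
2. Each pair of listed names has one slot, in which only their owners transmit. Unless all these slots are collisions, every node transmits forever.
3. The listed names share $i$ data slots in rotation. Unnamed nodes transmit in all of them.

Among $n$ honest nodes, all are eventually named almost surely, and each earns $1/n$. This is optimal for $n=1$.

For $n\ge2$, a node that acquires two names fails the test for that pair and earns zero. Otherwise the list has at most $n$ names, so the first two parts occupy a vanishing fraction of the slots. The deviating node wins no data slot until all other nodes are named. Afterwards it wins at most $\lceil i/n\rceil$ data slots in epoch $i$. ∎

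The *value of public signals* in [1] is robustness against a larger class of deviations. With a random population, it can be measured in throughput. For independent activity with $\lambda\ge1$ and in the limit $\epsilon\to0$, announcing idle slots changes the optimum by at most a constant factor. Also announcing collisions improves it by a factor of order $1/\theta$, which is exponential in the variance of $N$.

## VI. Conclusion

For independently active stations, we have determined the order of the throughput that selfish anonymous nodes can sustain when they know only the distribution of their number. Without collision feedback, an order-optimal protocol serves only populations small enough that the prior still doubles from one size to the next. ACK signals suffice to collect claims secretly and to match a mediator up to a constant factor.

Our constant $c$ is very small and has not been optimized, so the lower bounds identify the order and the exponent but are not practical designs. Under ACK feedback, we obtain an $\epsilon$-NE for every $\epsilon>0$, with a throughput guarantee independent of $\epsilon$. Whether an exact NE attains the same order remains open.

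## Appendix A: Proof of Lemma 2

Comparing coefficients gives
$$2jG_j'\le A'\quad\text{on }[0,\infty),\qquad j\ge1.\tag{10}$$
For $0\le x<m$, define
$$I(x)=A(m)-A(x),\qquad \ell_0(x)=\exp\int_0^x\frac{A'-G'}{I}.$$
By (10), $\ell_0$ is non-decreasing and at least 1. Differentiation gives $(\ell_0I)'=-\ell_0G'$, so
$$\ell_0(x)I(x)=A(m)\exp\Big(-\int_0^x\frac{G'}I\Big).$$
Since $I$ has a simple zero at $m$ and $G'(m)>0$, this product decreases from $A(m)$ to 0. Therefore
$$\int_x^m\ell_0G'=\ell_0(x)I(x)\le A(m).\tag{11}$$

*Normalization.* The function $G'$ is non-decreasing, so (11) and (5) give
$$\int_{z_0}^m\ell_0\le\frac{A(m)}{G'(z_0)}\le\frac{16z_0}d.$$
On $[0,z_0]$ we have $I\ge A(z_0)\ge2\alpha$, and hence
$$\ell_0\le\frac{A(m)}I=1+\frac AI\le1+\frac A{2\alpha}.$$
By (4) and the inequality $(i+1)(d-i+1)\ge d$ for $0\le i<d$,
$$\int_0^{z_0}A\le2\alpha z_0\sum_{i=0}^{d-1}\frac{(i+1)2^{-i}}{d-i+1}\le\frac{2\alpha z_0}d\sum_{i\ge0}(i+1)^22^{-i}=\frac{24\alpha z_0}d.$$
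Altogether, $\int_0^m\ell_0\le z_0(1+28/d)=1$. Thus $\ell=\ell_0/\int_0^m\ell_0$ is a probability density with $\ell\ge1$, and (11) gives (6).

*Proof of (7) for $x'\le z_0$.* Let $y\in[x,x']$. The product $\ell I$ is non-increasing, and $I(x)\le A(m)\le2I(y)$. Hence $\ell(y)\le2\ell(x)$, and (7) follows from (10).

*Proof of (7) for $x'>z_0$.* Put $g=G-jG_j$. By (4), $G_j(x')\le2^{1-j}G(x')$, so $g(x')\ge0=g(0)$.

The coefficients of $g'$ are non-positive up to some degree and non-negative afterwards. Thus $g'$ changes sign at most once on $(0,\infty)$, and only from negative to positive. It follows that $g(y)\le g(x')$ for all $y\in[0,x']$. Since $\ell$ is integrable and non-decreasing, Fubini's theorem gives
$$\int_x^{x'}\ell\,g'=\ell(x)\big(g(x')-g(x)\big)+\int_x^{x'}\ell'(y)\big(g(x')-g(y)\big)\,dy\ge0.$$
Consequently,
$$j\int_x^{x'}\ell\,G_j'\le\int_x^{x'}\ell\,G'=\ell(x)I(x)-\ell(x')I(x')\le\ell(x)\big(I(x)-I(x')\big),$$
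where $\ell(x')I(x')$ and $I(x')$ are read as 0 if $x'=m$. This is (7). ∎

## Appendix B: Proof of Lemma 3

Let $b$ be the largest $n\ge2$ with $\pi(n)>0$ and $n\pi(n)\ge2(n+27)\pi(n-1)$. By (F1), only finitely many $n$ qualify. Put $b=1$ if none does. In that case $\pi(1)>0$, because the support is an interval, $\lambda>0$, and a smallest support point $n\ge2$ would qualify.

*Sizes up to $b$.* Suppose that $b\ge2$, and put $d=b-1$. By (F1),
$$n\pi(n)\ge2(d+28)\pi(n-1)\qquad(1\le n\le b).$$
Taking $n=k+1$ with $2\le k\le d$ shows that $d$ is admissible. The same inequality shows that $\tilde\pi$ is non-decreasing up to $b$. If instead $b=1$, then $\lambda\ge1$ and (F2) give $\pi(0)\le\pi(1)$, so $\tilde\pi(0)\le2\tilde\pi(1)$.

*Sizes above $b$.* The maximality of $b$ and (F1) give $n\pi(n)\le2(b+28)\pi(n-1)$ for $n>b$. Equivalently,
$$\tilde\pi(n)\le\frac{b+28}n\,\tilde\pi(n-1)\qquad(n>b).\tag{12}$$
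Hence, for every $n\ge b$,
$$\frac{\tilde\pi(n)}{\tilde\pi(b)}\le\prod_{i=1}^{28}\frac{b+28}{b+i}\le\frac{28^{28}}{28!}\le e^{28}.$$
Together with the previous paragraph, this gives $\max_n\tilde\pi(n)\le e^{28}\tilde\pi(b)$.

Moreover, $\mu<b+29$. Otherwise $b+28$ would lie in the support, and (F2) would give $\tilde\pi(b+29)\ge\tilde\pi(b+28)>0$, contradicting (12). By (1),
$$\pi(b)=e^{-\Lambda}2^{b-\mu}\tilde\pi(b)\ge\frac{2^{-29}e^{-28}}5\,\theta.\qquad∎$$
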